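# Optimising the micro F measure with a reject option: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a multi-label classifier that uses two score thresholds per class, and withholds a decision when the score falls between them. Pillai, Fumera and Roli showed that a class-by-class search, in which upper thresholds can only increase, maximises the empirical micro F measure under a separate rejection bound for each class. It needs $O(N^2M^3)$ evaluations for $N$ classes and $M$ samples. We give a short, self-contained proof of this theorem. It uses a single cost function, defined from the output of the search, which is both a sum over classes and a product of two factors. We also show that $O(\log(NM))$ scans of the classes suffice when the weight $\beta^2$ of the F measure is a fixed rational number.

*Keywords:* Multi-label classification, Reject option, F measure, Fractional programming

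## 1. Introduction

When automatic annotation is too inaccurate and manual annotation is too expensive, a classifier can pass its doubtful decisions to a human operator. Pillai, Fumera and Roli [1] formalised this approach for multi-label problems. In their "rejection of decisions" strategy, each class has two score thresholds and its own bound on the rejection rate. The thresholds are chosen to maximise accuracy over the non-rejected decisions on a labelled data set.

The micro F measure couples all the classes, so exhaustive search takes time exponential in their number. The main theorem of [1] (Sect. 4.2 and Appendices B–D) states that a greedy algorithm nevertheless finds a global optimum in polynomial time. Two features of that algorithm need justification: it changes one class at a time, and it never lowers an upper threshold. In [1] they are treated by two separate properties, derived from a series of inequalities between fractions.

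In this paper we handle both features with one identity. After stating the problem and reviewing earlier work (Sect. 2), we prove the whole theorem, including its complexity bound, in Sect. 3. We compare the argument with previous ones in Sect. 4. The appendices are not needed for the theorem. Appendix A recovers the two properties of [1], with a necessary correction concerning ties, and Appendix B improves the complexity bound for fixed rational $\beta^2$.

## 2. Background

This section recalls the learning problem and the algorithm of [1], and the known ideas on which our proof builds.

### 2.1. Multi-label classification with rejection of decisions

**Decision function.** We are given $M$ samples $x_i$ and, for each class $k=1,\dots,N$, their true labels $y_{ik}\in\{-1,+1\}$ and real scores $s_k(x_i)$. A threshold pair $S=(\tau^L,\tau^H)$, with $\tau^L\le\tau^H$, outputs $+1$ if $s_k(x)\ge\tau^H$, outputs $-1$ if $s_k(x)<\tau^L$, and rejects the decision otherwise. We write $h(S)=\tau^H$.

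A pair is *feasible* for class $k$ if it rejects at most a given fraction $r_{\max,k}\ge0$ of the $M$ decisions. A vector $\theta=(T_1,\dots,T_N)$ of pairs is feasible if all its pairs are. We denote by $\theta[k,S]$ the result of replacing $T_k$ with $S$.

**Accuracy measure.** Let $TP_k(S)$, $FP_k(S)$ and $FN_k(S)$ count the true positives, false positives and false negatives among the non-rejected decisions for class $k$. Note that $TP_k(S)$ is a non-increasing function of $h(S)$. For $\beta\ge0$, put $E_k=FP_k+\beta^2FN_k$ and

$$TP(\theta)=\sum_{k}TP_k(T_k),\qquad E(\theta)=\sum_{k}E_k(T_k),\qquad Q(\theta)=\frac{E(\theta)}{TP(\theta)}.$$

The micro F measure is

$$F(\theta)=\Big(1+\frac{Q(\theta)}{1+\beta^2}\Big)^{-1},$$

with $Q=+\infty$ and $F=0$ when $TP=0$. (For $\beta=+\infty$, take $E_k=FN_k$ and $F=(1+Q)^{-1}$.) The learning problem is to maximise $F$, or equivalently to minimise $Q$, over all feasible $\theta$.

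**Optimisation algorithm.** The *candidates* for class $k$ are its feasible pairs $S$ with $h(S)>h(T_k)$, where $T_k$ is its current pair. A best candidate always exists, since a pair lying above all scores is feasible and $F$ takes finitely many values.

> **Algorithm 1** (from [1]).
>
> 1. For each $k$, set both thresholds of $T_k$ to $\min_i s_k(x_i)$.
> 2. *Scan* the classes $k=1,\dots,N$. For each one, choose a candidate $W$ that maximises $F(\theta[k,W])$. If this value exceeds $F(\theta)$, *update* $T_k\leftarrow W$.
> 3. If the scan made an update, repeat step 2. Otherwise return $\theta$.

This is the stopping rule given in the text of [1]; the test is inverted by a misprint in its pseudocode. In [1] candidates must also satisfy $\tau^L<\tau^H$. That is only a way of breaking ties, because $(\tau,\tau)$ and $(\tau-\varepsilon,\tau)$ give the same decisions for small $\varepsilon>0$. We allow any way of breaking ties.

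### 2.2. Threshold selection and fractional programming

Class-wise threshold selection without a reject option was studied in [2]. For that setting, global optimality for the micro F measure was established in [3, 4], through two properties that were then extended to rejections in [1].

Replacing a ratio $E/TP$ with the difference $E-\rho\,TP$ is a classical device of fractional programming, usually associated with Dinkelbach [5]. Fractional programming was applied to van Rijsbergen's measure in [6]. The same linearisation underlies the reduction of F-measure maximisation to cost-sensitive classification [7], and the class-wise form of optimal multi-label classifiers [8].

Linearisation shows at once that a vector is optimal if no change of a single pair improves it. This alone does not prove Algorithm 1 correct, since its last scan tests only pairs with a higher upper threshold. The pairs it has left behind must also be accounted for.

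## 3. Optimality of the threshold search

Let $P\le NM$ be the number of labels $y_{ik}$ equal to $+1$.

**Theorem 1** (Pillai, Fumera and Roli). *For any scores, labels, weight $\beta$ and class-wise bounds $r_{\max,k}\ge0$, Algorithm 1 returns a vector that maximises $F$ over all feasible vectors. It performs at most $N+P\le N(M+1)$ scans, and needs to evaluate at most $N^2(M+1)^2(M+2)/2$ candidates.*

If $P=0$, then $F$ is identically zero and the algorithm stops after one scan. We therefore assume $P>0$. Then $Q$ starts at a finite value and strictly decreases at every update, so $TP>0$ throughout the run. The run ends, since $Q$ takes finitely many values.

### 3.1. Auxiliary identity

For a real number $\rho$, define the costs $c_k(S)=E_k(S)-\rho\,TP_k(S)$ and $c(\theta)=E(\theta)-\rho\,TP(\theta)$. Then

$$c(\theta)\;=\;\sum_{k=1}^N c_k(T_k)\;=\;TP(\theta)\,\big(Q(\theta)-\rho\big),\tag{1}$$

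where the product form requires $TP(\theta)>0$. In particular,

$$c(\theta)\ge0\iff Q(\theta)\ge\rho.\tag{2}$$

When $TP(\theta)=0$, both sides of (2) are true.

### 3.2. Proof of optimality

Let $\theta^*=(T_1^*,\dots,T_N^*)$ be the output, and fix $\rho=Q(\theta^*)$, so that $c(\theta^*)=0$.

Consider any update $T_k\leftarrow W$, made from a vector $\theta$. Let $S$ be either the old pair $T_k$, or a candidate with $h(S)\le h(W)$. Since $W$ was preferred to $S$, and its upper threshold is at least as high,

$$Q(\theta[k,S])\ge Q(\theta[k,W])\ge\rho,\qquad TP(\theta[k,S])\ge TP(\theta[k,W])>0.$$

The product in (1) gives $c(\theta[k,S])\ge c(\theta[k,W])$. Cancelling the other classes from the sum in (1), we obtain

$$c_k(S)\ge c_k(W).\tag{3}$$

In words, an update never raises the cost of its class, and never skips a cheaper pair.

It follows that $c_k(S)\ge c_k(T_k^*)$ for every feasible pair $S$ of class $k$:

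- If $S$ is not a candidate at the start, it outputs $+1$ on all samples. It thus has the cost of the initial pair, and the updates do not raise this cost.
- If $S$ ceases to be a candidate at some update, then (3) holds at that update, and the later ones do not raise the cost.
- If $S$ is still a candidate in the last scan, then $Q(\theta^*[k,S])\ge\rho$. By (2), $c(\theta^*[k,S])\ge0=c(\theta^*)$, and the other classes cancel again.

Summing over $k$ gives $c(\theta)\ge c(\theta^*)=0$ for every feasible $\theta$. By (2), $Q(\theta)\ge Q(\theta^*)$. ∎

### 3.3. Computational complexity

Let $W$ and $W'$ be chosen at two consecutive updates of class $k$. Since $h(W')>h(W)$, the pair $W'$ was already a candidate when $W$ was chosen. If the two pairs had the same $TP_k$, that choice would imply $E_k(W')\ge E_k(W)$, and $W'$ could never improve on $W$.

Every update of a class, except possibly its first, therefore lowers the integer $TP$. This integer starts at $P$, never increases, and remains positive. Hence there are at most $N+P-1$ updates, and at most $N+P$ scans.

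A pair cuts the $M$ sorted scores into three consecutive, possibly empty, blocks. There are $(M+1)(M+2)/2$ such cuts, and it is enough to evaluate at most one candidate for each. Multiplying by $N$ classes and $N(M+1)$ scans completes the proof of Theorem 1. ∎

## 4. Discussion and contributions

This paper provides (i) a short proof of the optimality theorem of [1], for the same algorithm and with the same complexity bound, and (ii) a logarithmic bound on the number of scans for fixed rational $\beta^2$.

The proof in [1] is the only earlier proof of Theorem 1 known to us. It first establishes three equivalences between inequalities of fractions. It then shows that class-wise optima are global, by induction on the number of changed pairs, with a base case argued by contradiction and split by sign. A further chain of inequalities shows that upper thresholds need not be lowered after the other classes improve.

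The linearisation of [5, 7] already removes that induction, and we claim no novelty for this step. Applied at the current value of $Q$, however, it gives a cost that changes at every update. One then needs a monotonicity statement, of the kind familiar from parametric optimisation [9], to carry comparisons from each cost to the next. Our simplification is to measure the whole run with the one cost defined by its output, and to read this cost as a product. Each discarded pair is then settled once, by multiplying two inequalities, and neither property of [1] is needed as an intermediate result.

As in [1], the theorem concerns empirical accuracy under class-wise rejection bounds. It covers neither a rejection budget shared between classes, nor the heuristic "rejection of samples" strategy also proposed there. A shared budget is a natural direction for further work, since the cost can then no longer be minimised one class at a time.

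## Appendix A. The two properties of the micro F measure

We show here that the two properties in Appendix C of [1] also follow from Eq. (1).

**Property 1.** *If $\theta$ is feasible, and no feasible change of a single pair increases $F$, then $\theta$ maximises $F$ over all feasible vectors.*

**Property 2.** *Let $T_j$ be a best feasible pair for class $j$, given the other pairs of $\theta$. Let $\theta'$ have the same $j$-th pair, with $F(\theta')>F(\theta)$. Then every feasible pair $S$ of class $j$ with $h(S)\le h(T_j)$ satisfies $F(\theta'[j,S])\le F(\theta')$. The inequality is strict unless $S$ and $T_j$ have the same $TP_j$ and the same $E_j$.*

In [1] the inequality is stated as strict whenever $h(S)<h(T_j)$. An exception is unavoidable, because lowering both thresholds of $T_j$ slightly changes no decision.

**Proof of Property 1.** We may assume $P>0$. Then $TP(\theta)>0$, since otherwise using the initial pair for a class with a positive label would increase $F$. Take $\rho=Q(\theta)$. By (2), $c(\theta[k,S])\ge0=c(\theta)$ for every $k$ and every feasible $S$. Each $T_k$ therefore minimises $c_k$, so $c\ge0$ on all feasible vectors, and (2) gives the claim. ∎

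**Proof of Property 2.** If $F(\theta)=0$, the optimality of $T_j$ means that class $j$ has no positive label. Lowering its upper threshold can then only add false positives, and the claim follows.

Otherwise take $\rho=Q(\theta')$. We have

$$Q(\theta[j,S])\ge Q(\theta)>\rho,\qquad TP(\theta[j,S])\ge TP(\theta)>0.$$

By (1), $c_j(S)\ge c_j(T_j)$. Equality requires both factors to be unchanged, which is the stated exception. Hence $c(\theta'[j,S])\ge c(\theta')=0$, with the same equality case. Dividing by $TP(\theta'[j,S])\ge TP(\theta')>0$ concludes the proof. ∎

## Appendix B. A logarithmic bound on the number of scans

Logarithmic iteration bounds are known for Dinkelbach's method on 0–1 problems with integer data [10, 11]. We adapt Radzik's product argument [10] to the class-by-class updates of Algorithm 1.

**Proposition 1.** *If $\beta^2=p/q$, with integers $p\ge0$ and $q\ge1$, then Algorithm 1 performs at most $2+\log_4(qN^3M^3)$ scans. For fixed $q$, it thus needs $O(NM^2\log(NM))$ evaluations.*

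**Proof.** Suppose there are $n+1$ scans. We may assume $n\ge1$, so that $P>0$. Let $a_i$ and $Q_i$ be the values of $TP$ and $Q$ after $i$ scans, and put $d_i=Q_{i-1}-Q_i$, which is positive for $1\le i\le n$.

Fix $1\le i<n$ and a class $k$. Let $T$ and $S$ be its pairs after scans $i$ and $i+1$, and let $\theta$ be the vector just after class $k$ is visited in scan $i$. Either $S=T$, or $S$ was a candidate at that visit. In both cases $Q(\theta[k,S])\ge Q(\theta)$ and $TP_k(S)\le TP_k(T)$. Using (2) with $\rho=Q(\theta)\le Q_{i-1}$, we get

$$E_k(T)-E_k(S)\le\rho\,\big(TP_k(T)-TP_k(S)\big)\le Q_{i-1}\big(TP_k(T)-TP_k(S)\big).$$

Summing over $k$ gives $a_iQ_i-a_{i+1}Q_{i+1}\le Q_{i-1}(a_i-a_{i+1})$, that is, $a_{i+1}d_{i+1}\le(a_i-a_{i+1})d_i$. Therefore

$$a_{i+1}^2d_{i+1}\le a_{i+1}(a_i-a_{i+1})\,d_i\le\tfrac14\,a_i^2d_i.$$

At the start, $a_1^2d_1\le P^2Q_0=P(NM-P)\le(NM)^2$. At the end, $q\,a_{n-1}a_nd_n$ is a positive integer, so $a_n^2d_n\ge1/(qNM)$. Hence $4^{n-1}\le q(NM)^3$. ∎

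For $\beta=1$ and the size of the Ohsumed training set ($N=99$, $M=12{,}775$), this gives at most 32 scans, whereas $N(M+1)$ exceeds one million. The average observed on that data set in [1] was 5.1.
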